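\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,dsfont,mathrsfs,times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{A short proof of the KMT approximation for the general bootstrap of empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note gives a short proof of the theorem of \citet{BE09}, by which the generalized bootstrapped empirical process can be approximated by Brownian bridges at the rate $n^{-1/2}\log n$. The idea is to exchange the centred weights for random signs, which turns the weighted process into a linear image of an ordinary empirical process. The resulting exponential inequality holds for every sample size and has no additive remainder. It carries over to bootstrapped kernel density estimators.
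\end{abstract}

\section{Introduction and Main Results}

Consider i.i.d.\ real random variables $X_1,X_2,\ldots$ with an arbitrary distribution function $F$, and write
\[
F_n(t)=\frac1n\sum_{i=1}^n\ind\{X_i\le t\},\qquad -\infty<t<\infty .
\]
The bootstrap of \citet{Efron} imitates the fluctuations of $F_n$ around $F$ by resampling from $F_n$. The corresponding process converges weakly by a result of \citet{BF}. \citet{CHK} approximated it at the rate $n^{-1/2}\log n$ of Koml\'os, Major and Tusn\'ady [KMT], using a Poisson approximation of the empirical distribution function and a Gaussian approximation of randomly stopped sums (on the latter, see \citealp{CDH}). In the weighted bootstrap, resampling is replaced by random reweighting of the observations; see \citet{Rubin} and \citet{MN}. For i.i.d.\ multipliers, the KMT rate is due to \citet{Horvath} and \citet{HKS}. \citet{BE09,BE19} built on the second of these papers to treat the normalized weights that concern us here.

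\vskip7pt
\noindent Let $Z_1,Z_2,\ldots$ be i.i.d.\ copies of a strictly positive random variable $Z$, independent of the $X_i$'s, and assume that
\begin{enumerate}
\item[(A1)] $\mathds{E}(Z)=1$ and $\mathbf{Var}(Z)=1$;
\item[(A2)] $\mathds{E}(e^{sZ})<\infty$ for all $s$ in a neighbourhood of $0$.
\end{enumerate}
Put $T_n=Z_1+\cdots+Z_n$ and $\mathscr{W}_{i;n}=Z_i/T_n$. The \emph{generalized bootstrapped} empirical distribution function and empirical process are
\[
F_n^*(t)=\sum_{i=1}^n\mathscr{W}_{i;n}\ind\{X_i\le t\},
\qquad
\alpha_n^*(t)=n^{1/2}\bigl(F_n^*(t)-F_n(t)\bigr).
\]
As usual, the probability space is extended if necessary. We let it carry a sequence of i.i.d.\ uniform variables on $(0,1)$, called \emph{auxiliary}, which is independent of all the $X_i$'s and $Z_i$'s. We prove the following.

\begin{theorem}\label{main}
Under {\rm (A1)} and {\rm (A2)}, there are Brownian bridges $\{B_n^*(u):0\le u\le1\}$, $n\geq1$, such that, for all $n\ge1$ and all $x>0$,
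\begin{equation}\label{eq:main}
P\left(\sup_{-\infty<t<\infty}\bigl|\alpha_n^*(t)-B_n^*(F(t))\bigr|>n^{-1/2}(K_1\log n+x)\right)\le K_2e^{-K_3x}.
\end{equation}
The positive constants $K_1,K_2,K_3$ depend only on the law of $Z$.
\end{theorem}
Section \ref{proofs} contains the proof.

\vskip7pt
\noindent{\bf Remark 1.} Theorem 1 of \citet{BE09} asserts that, for all $\varepsilon,\eta>0$, $n\ge N(\varepsilon,\eta)$ and $x>0$,
\begin{equation}\label{eq:BE}
P\left(\sup_t\bigl|\alpha_n^*(t)-B_n^*(F(t))\bigr|>3n^{-1/2}(K_1\log n+x)\right)\le K_2\exp\left(-\frac{K_3x}{(1+\varepsilon)^2}\right)+\eta .
\end{equation}
This follows at once from (\ref{eq:main}), with $N=1$. Since (\ref{eq:main}) has no term $\eta$, the Borel--Cantelli lemma also shows that the supremum is $O(n^{-1/2}\log n)$ almost surely. The bridges are functions of the observations, the weights and the auxiliary variables. They cannot be independent of the first two: given these, $\alpha_n^*(t)-B_n^*(F(t))$ would then be normal with variance $F(t)(1-F(t))$.

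\vskip7pt
\noindent{\bf Remark 2.} The constants in (\ref{eq:BE}) are called universal in \citet{BE09}. They are free of $n$, $x$, $F$, $\varepsilon$ and $\eta$, but $K_1$ has to depend on the law of $Z$.

To see this, let $F$ be continuous and fix $\lambda>0$. Mix the exponential law of mean $\lambda$, with a small weight $p>0$, and a gamma law whose two parameters are chosen so that the mixture satisfies (A1). Then (A2) holds and $P(Z>\frac\lambda2\log n)\ge pn^{-1/2}$. The jump of $n^{1/2}\alpha_n^*$ at $X_i$ is $nZ_i/T_n-1$, and $T_n/n\to1$. So, with probability tending to one, some jump exceeds $\frac\lambda3\log n$, and $n^{1/2}\alpha_n^*$ is at distance more than $\frac\lambda6\log n$ from every continuous function. Taking $x=\log n$ and $\eta=1/2$ in (\ref{eq:BE}) forces $3(K_1+1)\ge\lambda/6$.

Nothing else in (\ref{eq:BE}) needs to depend on the law of $Z$. Indeed, by (\ref{eq:main}), a larger $K_1$ makes its left side at most $1/n$ for all $n\ge2$.

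\vskip7pt
\noindent{\bf Remark 3.} The difficulty in Theorem \ref{main} is to approximate the \emph{hybrid} process
\begin{equation}\label{eq:H}
H_n(u)=\sum_{i=1}^n(Z_i-1)\ind\{U_i\le u\},\qquad 0\le u\le1,
\end{equation}
where the $U_i$'s are uniform, with empirical distribution function $G_n$. After sorting the sample, $H_n(u)$ is a random walk read at time $nG_n(u)$. The KMT theorem for sums therefore places it near $w(nG_n(u))$, for a Wiener process $w$. This is not enough, because $w(nG_n(u))-w(nu)$ is of order $n^{1/4}$ already at $u=1/2$. \citet{BE09} import the approximation they need from \citet[formula (3.7)]{HKS}. They then handle the factor $n/T_n$ by a large deviation bound and a separate study of two ranges of $x$, at the price of $\varepsilon$, $\eta$ and $N$.

The proof below uses no result on weighted or hybrid processes. Its only approximation tools are the two classical KMT inequalities. We compare the random walk with a \emph{simple} random walk read at the \emph{same} random time, so the time change never has to be removed (Step 1). The process so obtained is a combination of three values of one uniform empirical process (Step 2). A pathwise inequality then disposes of the normalization (Step 3). No Poissonization, stopped sums, Wiener increments or large deviations of $T_n$ are involved.

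The conclusion (\ref{eq:D}) of Steps 1 and 2 is the known approximation of \citet{Horvath} and \citet{HKS}. Sorting is a standard device for hybrid processes, and reading a signed sample as a single sample is familiar from tests of symmetry \citep{Butler}. What this note offers is the short route that combines them, together with Step 3. The two papers of 2000 just named are cited as reported in later work; we have not had access to their full proofs.

\section{An application to kernel density estimation}

Suppose that $F$ has a density, and let $K$ be a right-continuous, compactly supported probability density of finite total variation $V_K$. For a bandwidth $h>0$, the kernel estimator and its bootstrapped version are
\[
f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK\left(\frac{t-X_i}{h}\right),
\qquad
f^*_{n,h}(t)=\frac1{h}\sum_{i=1}^n\mathscr{W}_{i;n}K\left(\frac{t-X_i}{h}\right).
\]
Set $\gamma^*_{n,h}=n^{1/2}h\,(f^*_{n,h}-f_{n,h})$. For such kernels, the first approximation in Theorem 3 of \citet{BE09} becomes an exponential inequality, uniform in the bandwidth.

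\begin{theorem}\label{kernel}
Under {\rm (A1)} and {\rm (A2)}, with the bridges and constants of Theorem \ref{main}, we have for all $n\ge1$ and $x>0$
\[
P\left(\sup_{h>0}\,\sup_{t}\left|\gamma^*_{n,h}(t)-\int B_n^*(F(t-hv))\,{\rm d}K(v)\right|>V_K\,n^{-1/2}(K_1\log n+x)\right)\le K_2e^{-K_3x}.
\]
\end{theorem}

\section{Proofs}\label{proofs}

Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and let $I(u)=u$. A \emph{sign} is a random variable equal to $\pm1$ with probability $1/2$ each. Call a sequence of random variables $Y_n\ge0$ \emph{logarithmic} if
\[
P(Y_n>c_1\log n+x)\le c_2e^{-c_3x}\qquad\mbox{for all }n\ge1,\ x>0,
\]
with positive constants that depend at most on the law of $Z$. By the union bound, the sum of two logarithmic sequences is logarithmic, whatever their joint law. We use four classical facts.

\begin{enumerate}
\item[(F1)] \citep[Theorem 1]{KMT2}. Let $\xi$ have mean $0$, variance $1$ and a finite moment generating function near $0$. There is a coupling of i.i.d.\ copies $\xi_1,\ldots,\xi_n$ of $\xi$ with i.i.d.\ standard normal variables $g_1,\ldots,g_n$ for which $\max_{k\le n}|\sum_{j\le k}(\xi_j-g_j)|$ is logarithmic, with constants depending only on the law of $\xi$. Below, $\xi$ is either $Z-1$ or a sign.

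\item[(F2)] \citep[Theorem 3]{KMT1}. There is a coupling of i.i.d.\ uniform variables $V_1,\ldots,V_n$ with a Brownian bridge $b_n$ for which $\|\sum_{i\le n}\ind\{V_i\le\cdot\}-nI-\sqrt n\,b_n\|$ is logarithmic, with absolute constants.

\item[(F3)] If $G_n$ is a uniform empirical distribution function and $W$ is a Wiener process, then for $x>0$
\[
P(n\|G_n-I\|^2>x)\le2e^{-2x},\qquad P(\|W\|^2>x)\le2e^{-x/2}.
\]
The first bound is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}. The second comes from the reflection principle.

\item[(F4)] \citep[Theorem 6.10]{Kallenberg}. Given a pair $(Y',Y'')$ of random elements of Polish spaces, there is a measurable map $\varphi$ such that $(Y,\varphi(Y,\theta))$ has the law of $(Y',Y'')$ whenever $Y$ has the law of $Y'$ and $\theta$ is uniform and independent of $Y$.
\end{enumerate}
By (F4), a coupling can be realized on our space starting from either of its two components. Each use of (F4) takes a new auxiliary variable $\theta$.

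\vskip7pt
\noindent{\bf Proof of Theorem \ref{main}.}
Apply (F4) to each $X_i$ and the pair $(F^{-1}(U),U)$, where $U$ is uniform and $F^{-1}$ is the quantile function. This gives i.i.d.\ uniform variables $U_i$, independent of the $Z_i$'s, with $X_i=F^{-1}(U_i)$ almost surely. Discarding a null set, we may assume that these equalities hold and that the $U_i$'s are distinct points of $(0,1)$. Then $F_n=G_n\circ F$ and $F_n^*=G_n^*\circ F$, where
\[
G_n(u)=\frac1n\sum_{i=1}^n\ind\{U_i\le u\},\qquad
G_n^*(u)=\sum_{i=1}^n\mathscr{W}_{i;n}\ind\{U_i\le u\}.
\]
It thus suffices to find Brownian bridges $B_n^*$ for which $\|n(G_n^*-G_n)-\sqrt n\,B_n^*\|$ is logarithmic. Fix $n$, write $\mathbf U=(U_1,\ldots,U_n)$, and define $H_n$ by (\ref{eq:H}).

\vskip7pt
\noindent\emph{Step 1: from weights to signs.}
Let $\pi$ be the permutation with $U_{\pi(1)}<\cdots<U_{\pi(n)}$, and put $\xi_j=Z_{\pi(j)}-1$. Conditionally on $\mathbf U$, the permutation is fixed. Hence $\xi_1,\ldots,\xi_n$ are i.i.d.\ copies of $Z-1$, independent of $\mathbf U$.

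Use (F1) and (F4) twice: first to pass from $(\xi_j)$ to i.i.d.\ standard normal variables $(g_j)$, and then from $(g_j)$ to i.i.d.\ signs $(s_j)$. By the triangle inequality,
\[
\Delta_n=\max_{k\le n}\Bigl|\sum_{j\le k}(\xi_j-s_j)\Bigr|
\]
is logarithmic. The vector $(s_j)$ is a function of $(\xi_j)$ and two new auxiliary variables, so it too is independent of $\mathbf U$.

Now undo the sorting by setting $\sigma_{\pi(j)}=s_j$. Conditioning on $\mathbf U$ again shows that $\sigma_1,\ldots,\sigma_n$ are i.i.d.\ signs, independent of $\mathbf U$. The process $R_n(u)=\sum_{i\le n}\sigma_i\ind\{U_i\le u\}$ satisfies
\begin{equation}\label{eq:step1}
|H_n(u)-R_n(u)|=\Bigl|\sum_{j\le nG_n(u)}(\xi_j-s_j)\Bigr|\le\Delta_n,\qquad 0\le u\le1 .
\end{equation}

\vskip7pt
\noindent\emph{Step 2: from signs to an ordinary sample.}
Send the points with a plus sign to the left half of $(0,1)$ and the others to the right half:
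\[
V_i=\begin{cases}U_i/2&\mbox{if }\sigma_i=1,\\ (1+U_i)/2&\mbox{if }\sigma_i=-1.\end{cases}
\]
The $V_i$'s are i.i.d.\ uniform. Let $N_n(v)=\sum_{i\le n}\ind\{V_i\le v\}$, and let $b_n$ be the Brownian bridge attached to them by (F2) and (F4). Consider the linear map
\[
(Lf)(u)=f\Bigl(\frac u2\Bigr)-\Bigl[f\Bigl(\frac{1+u}2\Bigr)-f\Bigl(\frac12\Bigr)\Bigr],\qquad 0\le u\le1 .
\]
For $f=N_n$, the first term counts the $i$ with $U_i\le u$ and $\sigma_i=1$, and the bracket counts those with $U_i\le u$ and $\sigma_i=-1$. So $LN_n=R_n$. Clearly $LI=0$ and $\|Lf\|\le3\|f\|$.

Moreover, $W_n=Lb_n$ is a Wiener process on $[0,1]$. Indeed, $b_n$ has the law of $w-w(1)I$ for a Wiener process $w$, so $W_n$ has the law of $Lw$. The latter is the difference of two independent Wiener processes, each run at half speed.

Since $R_n-\sqrt n\,W_n=L(N_n-nI-\sqrt n\,b_n)$, it follows from (\ref{eq:step1}) and (F2) that
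\begin{equation}\label{eq:D}
D_n:=\|H_n-\sqrt n\,W_n\|\le\Delta_n+3\|N_n-nI-\sqrt n\,b_n\|\quad\mbox{is logarithmic.}
\end{equation}

\vskip7pt
\noindent\emph{Step 3: normalization.}
Define the Brownian bridge $B_n^*=W_n-W_n(1)I$, and put $M_n=\|W_n\|$ and $E_n=\sqrt n\,\|G_n-I\|$. From $H_n=T_nG_n^*-nG_n$ and $H_n(1)=T_n-n$ we get the identity
\begin{equation}\label{eq:id}
n(G_n^*-G_n)=H_n-H_n(1)\,G_n^* .
\end{equation}
Subtracting $\sqrt n\,B_n^*$ gives
\[
n(G_n^*-G_n)-\sqrt n\,B_n^*=(H_n-\sqrt n\,W_n)-\bigl(H_n(1)-\sqrt n\,W_n(1)\bigr)G_n^*-\sqrt n\,W_n(1)(G_n^*-I).
\]
The weights are positive, so $0\le G_n^*\le1$, and therefore
\begin{equation}\label{eq:first}
\|n(G_n^*-G_n)-\sqrt n\,B_n^*\|\le2D_n+M_n\bigl(E_n+\sqrt n\,\|G_n^*-G_n\|\bigr).
\end{equation}
Next, (\ref{eq:id}) and the inequality $\min\{1,y\}\le\sqrt y$ give
\[
\|G_n^*-G_n\|\le\min\Bigl\{1,\frac{2\|H_n\|}{n}\Bigr\}
\le\min\Bigl\{1,\frac{2M_n}{\sqrt n}+\frac{2D_n}{n}\Bigr\}
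\le\frac{2M_n+\sqrt{2D_n}}{\sqrt n}.
\]
Insert this in (\ref{eq:first}) and use $ab\le(a^2+b^2)/2$ twice, to obtain
\[
\|n(G_n^*-G_n)-\sqrt n\,B_n^*\|\le3D_n+3M_n^2+\tfrac12E_n^2 .
\]
The first term on the right is logarithmic by (\ref{eq:D}), and the other two are logarithmic by (F3). This proves (\ref{eq:main}). \hfill$\Box$

\vskip7pt
\noindent{\bf Proof of Theorem \ref{kernel}.}
We integrate by parts, as in \citet{BE09}. Since $K((t-X_i)/h)=\int\ind\{X_i\le t-hv\}\,{\rm d}K(v)$, we have
\[
\gamma_{n,h}^*(t)=\int\alpha_n^*(t-hv)\,{\rm d}K(v).
\]
The double supremum in the statement is therefore at most $V_K\sup_t|\alpha_n^*(t)-B_n^*(F(t))|$, and Theorem \ref{main} applies. \hfill$\Box$

\end{document}
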